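\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GR}{\mathrm{GREEDY}}

\title{Equal loads in unbalanced allocations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $m$ balls are placed into $n$ bins, each going to the fullest of $d$
bins drawn at random. Redlich proved that when $m$ is large and $d$ is small, two
bins outside an exceptional set are unlikely to have equal or nearly equal loads.
We give a short proof of her theorem by following one quantity, the fraction of
pairs of bins that are tied. The proof also gives a stronger bound: if
$2\le d\le n$ and $m\ge n^2$, then the loads of any two fixed bins differ by less
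than $j$ with probability at most $10jn^{-1/d}$, with no exceptional set.
\end{abstract}

\section{Introduction}

Imagine diners who each look into a few restaurants and sit down in the busiest
one. Popular places then grow faster than quiet ones. After a while we expect the
restaurants to be well spread out, so that few of them have served exactly the
same number of meals.

Redlich \cite{red} studied this process under the name GREEDY. Her paper builds
up to a theorem which makes this expectation precise: two bins are unlikely to
have equal loads \cite[Theorem 12]{red}, or even nearby loads
\cite[Theorem 14]{red}. Her proof follows the two bins through the allocation.
This is delicate, because an extra ball placed in one bin can set off a chain of
changes that leaves the same bin smaller in the end.

This paper avoids the difficulty by counting all ties at once. Let $Q$ be the
probability that two independently chosen random bins have the same load. A
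single summation by parts shows that, for $d\ge2$, the expected change in $Q$ in
one step is at most $2/n^2-Q^d/n$. Hence $Q$ becomes small. By symmetry, a fixed
pair of bins is tied as often as a random pair, and the theorem follows. The only
tools are the inequalities of Jensen and Cauchy--Schwarz.

Section 2 defines the process, states Redlich's theorem and reviews earlier work.
Section 3 bounds $Q$. Section 4 deduces the theorem, with its original constants,
and its corollaries; this completes the proof. Section 5 is a supplement. It
shows that Redlich's bound holds even if an adversary picks the two bins at the
end of her first phase, from outside her exceptional set. We close with an open
question.

\section{Definitions and background}

There are $n$ bins, all initially empty, and $b_A(s)$ is the load of bin $A$
after $s$ balls have been placed. Logarithms are natural.

\begin{definition}
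$\GR(m,n,d)$ runs for $m$ steps. Each step draws $d$ bins independently and
uniformly, called the \emph{options}, and adds a ball to an option of largest
load. Ties are broken uniformly at random.
\end{definition}

Here is the result we will prove. The case $j=1$ is Theorem 12 of \cite{red}, and
the general case is Theorem 14.

\begin{theorem}[Redlich]\label{main}
Let $n,d,j,m',t$ be positive integers and $m=m'+t$. Let $0<\delta<1$ and
$\alpha,\beta,\epsilon,\lambda>0$ satisfy
\begin{equation}\label{hyp}
\frac{(\delta^dm'-\alpha)\delta}{(6-4\delta)n}
-\frac{2^d\epsilon^dm'+\beta}{\epsilon n}>\epsilon dt+\lambda .
\end{equation}
Put $\mu=2d\epsilon^{d-1}t/n$, let $0<\gamma<\mu$, and suppose that the six
factors of
\begin{multline*}
P_j=\bigl(1-e^{-2\alpha^2/m'}\bigr)\bigl(1-e^{-2\beta^2/m'}\bigr)
\bigl(1-e^{-2\lambda^2/t}\bigr)
\bigl(1-2e^{-\gamma^2n/(2^{d+3}\epsilon^{d-1}t)}\bigr)\\
\times\Bigl(1-\frac{4d^2}{n}e^{td^2/n}\Bigr)
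\Bigl(1-j\sqrt{\frac{2}{\pi(\mu-\gamma)}}\Bigr)
\end{multline*}
are positive. Then under $\GR(m,n,d)$, any two bins outside a set of size
$\delta n$ have loads at least $j$ apart with probability at least $P_j$.
\end{theorem}

The sign conditions are implicit in \cite{red}, where the parameters measure
deviations and each factor is a lower bound on a probability. Some such
convention is needed: one negative factor makes the bound trivial, while two can
make $P_j$ larger than $1$.

The proof in \cite{red} has two phases. Upper and lower bounds on the loads of
sets of bins, combined with Chernoff bounds, show that after $m'$ steps the two
bins are far above the $\epsilon n$ smallest. A lemma on chains of intersecting
option sets then shows that the last $t$ steps are likely to act monotonically on
the two bins. Sperner's theorem finishes the argument. We use none of these
ingredients to prove Theorem~\ref{main}. Redlich also treats the process in
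\cite{thesis} and \cite{journal}. Our numbering and comparisons refer only to
\cite{red}, and we know of no different proof of the theorem.

Our argument has several relatives. The one-step probabilities we start from are
those behind the differential equations in \cite[Theorem 4]{red}. Potential
functions are a standard tool for balanced allocations (see e.g.\ \cite{ptw}).
For $d=2$ and infinitely many bins, GREEDY is a special case of a competition
model of Ben-Naim, Vazquez and Redner \cite{bvr}, who describe the spreading of
the loads by a Burgers equation. Such spreading is typical of convex conservation
laws, where it is expressed by Oleinik's one-sided estimate; see \cite{bo} for
discrete versions. Theorem~\ref{potential} may be viewed as a mean-square
analogue for finitely many bins. No result from these papers is needed below.

\section{Bins of equal load}

In this section we measure how much the loads cluster.

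\begin{definition}
Let $u_k(s)$ be the fraction of bins whose load is exactly $k$ after $s$ steps,
and let $Q_s=\sum_k u_k(s)^2$.
\end{definition}

\begin{theorem}\label{potential}
If $2\le d\le n$, then for every $m\ge0$,
\[
\E Q_m\le\Bigl(1+\frac{(d-1)m}{n}\Bigr)^{-1/(d-1)}+\Bigl(\frac2n\Bigr)^{1/d}.
\]
In particular, $\E Q_m\le(1+\sqrt2)\,n^{-1/d}$ when $m\ge n^2$.
\end{theorem}

\begin{proof}
The point is that fuller bins gain balls at a higher rate, and this pushes $Q$
down. Fix the configuration after $s$ steps. Write $u_k=u_k(s)$ and
$x_k=u_0+\cdots+u_k$, with $x_k=0$ for $k<0$. The next ball lands in a bin of
load $k$ with probability
\[
x_k^d-x_{k-1}^d=u_kw_k,\qquad\text{where}\quad
w_k=x_k^{d-1}+x_k^{d-2}x_{k-1}+\cdots+x_{k-1}^{d-1}.
\]
Note that $w_{-1}=0$. Every term of $w_k$ is nondecreasing in $k$, so keeping
only the first term gives
\[
w_k-w_{k-1}\ge x_k^{d-1}-x_{k-1}^{d-1}\ge u_k^{d-1}.
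\]

A ball landing in a bin of load $k$ moves mass $1/n$ from $u_k$ to $u_{k+1}$.
This changes $Q$ by $2/n^2+2(u_{k+1}-u_k)/n$. Since
$2u_k(u_{k+1}-u_k)\le u_{k+1}^2-u_k^2$, the expected change is at most
\[
\frac2{n^2}+\frac1n\sum_{k\ge0}w_k\bigl(u_{k+1}^2-u_k^2\bigr)
=\frac2{n^2}-\frac1n\sum_{k\ge0}(w_k-w_{k-1})u_k^2
\le\frac2{n^2}-\frac1n\sum_{k\ge0}u_k^{d+1}.
\]
By Jensen's inequality with weights $u_k$, the last sum is at least $Q_s^d$. Now
average over the configuration and use $\E(Q_s^d)\ge(\E Q_s)^d$. We obtain
\begin{equation}\label{rec}
\E Q_{s+1}\le F(\E Q_s)+\frac2{n^2},\qquad\text{where}\quad F(z)=z-\frac{z^d}{n}.
\end{equation}

To solve this recurrence, let $h(s)=(1+(d-1)s/n)^{-1/(d-1)}$ and
$\eta=(2/n)^{1/d}$. Both lie in $[0,1]$. We have $F(\eta)+2/n^2=\eta$. Also
$F(h(s))\le h(s+1)$, because $h$ is convex and $h'=-h^d/n$. Finally, $F$ is
increasing on $[0,1]$ because $d\le n$, and $F(a+b)\le F(a)+F(b)$ for $a,b\ge0$.

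We show $\E Q_s\le h(s)+\eta$ by induction, starting from $Q_0=1=h(0)$. Given the
bound for $s$, write $\E Q_s=a+b$ with $0\le a\le h(s)$ and $0\le b\le\eta$. Then
\eqref{rec} gives
\[
\E Q_{s+1}\le F(h(s))+F(\eta)+2/n^2\le h(s+1)+\eta .
\]
For the last claim, $\eta\le\sqrt2\,n^{-1/d}$, and
$h(m)\le n^{-1/(d-1)}\le n^{-1/d}$ when $m\ge n^2$.
\end{proof}

For $d=2$ and $n\le m\le n^{3/2}$ the bound is $O(n/m)$, which is the correct
order. Indeed, at least half of the bins have load at most $2m/n$, so
Cauchy--Schwarz gives $Q_m\ge1/(8m/n+4)$.

\section{Relationships between bins}

We now pass from a random pair of bins to a fixed one.

\begin{theorem}\label{pair}
Let $2\le d\le n$, let $j$ be a positive integer, and fix two distinct bins $A$
and $B$. Under $\GR(m,n,d)$,
\[
\Pr\bigl(|b_A(m)-b_B(m)|<j\bigr)\le(2j-1)\frac{n}{n-1}\,\E Q_m .
\]
When $m\ge n^2$, this is at most $10jn^{-1/d}$.
\end{theorem}

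\begin{proof}
Fix an integer $i$. The number of ordered pairs of bins whose loads have
difference $i$ is $n^2\sum_ku_k(m)u_{k+i}(m)$, which is at most $n^2Q_m$ by
Cauchy--Schwarz. By symmetry, all $n(n-1)$ ordered pairs of distinct bins are
equally likely to have difference $i$. So each does with probability at most
$\frac{n}{n-1}\E Q_m$. Sum over the $2j-1$ integers with $|i|<j$. The second claim
follows from Theorem~\ref{potential}, since $n/(n-1)\le2$ and $4(1+\sqrt2)<10$.
\end{proof}

To obtain Redlich's theorem, we only have to check that her hypotheses put us in
the range of Theorem~\ref{pair} and that our error term is the smaller one.

\begin{proof}[Proof of Theorem~\ref{main}]
Dropping $\alpha,\beta,\lambda$ from \eqref{hyp} and using $6-4\delta>2$ gives
\[
\frac{\delta^{d+1}m'}{2n}>\frac{2^d\epsilon^{d-1}m'}{n}+\epsilon dt .
\]
The first term on the right shows that $\epsilon^{d-1}<(\delta/2)^{d+1}$, which
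forces $d\ge2$ and $\epsilon<1$. The second shows that $m'>2\epsilon dtn$.
Therefore
\begin{equation}\label{p1}
2^d\mu<\delta^{d+1}dt/n\qquad\text{and}\qquad m'>\mu n^2 .
\end{equation}
The fourth factor of $P_j$ equals $1-2\exp(-d\gamma^2/(2^{d+2}\mu))$, and
$\gamma<\mu$. Since the fourth and fifth factors are positive,
\begin{equation}\label{p2}
\mu>\frac{2^{d+2}\log2}{d}>1,\qquad n>4d^2,\qquad\frac{d^2t}{n}<\log n .
\end{equation}

Thus $2\le d\le n$, $m>n^2$, and $n^{-1/d}<e^{-dt/n}<e^{-4\mu}$. For any two
distinct bins $A$ and $B$, Theorem~\ref{pair} now gives
\[
\Pr\bigl(|b_A(m)-b_B(m)|<j\bigr)\le10je^{-4\mu}
\le j\sqrt{\frac{2}{\pi\mu}}\le1-P_j .
\]
The middle inequality holds because $\mu>1$, and the last because $P_j$ is at
most its sixth factor. No bin had to be excluded.
\end{proof}

The same bound on $Q$ limits how many bins can share a load.

\begin{corollary}\label{many}
Let $2\le d\le n$, $m\ge n^2$ and $y>0$. The probability that some load is shared
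by at least $y$ bins under $\GR(m,n,d)$ is at most $(1+\sqrt2)\,n^{2-1/d}/y^2$.
\end{corollary}

\begin{proof}
Such a load forces $Q_m\ge(y/n)^2$. Apply Markov's inequality and
Theorem~\ref{potential}.
\end{proof}

For constant $d\ge2$, Theorem~\ref{pair} and Corollary~\ref{many} strengthen
Corollaries 15 and 16 of \cite{red}, as Table~\ref{compare} shows.

\begin{table}[ht]\footnotesize
\caption{Bounds for constant $d\ge2$, where $\omega\to\infty$ arbitrarily slowly}
\label{compare}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Redlich \cite{red} & This paper\\
\hline
Number of balls & $m\ge\omega n^2\log n$ & $m\ge n^2$\\
\hline
Bins excluded & $\delta n$ & none\\
\hline
Probability that a fixed pair is tied & $O((\log n)^{-1/2})$ & $O(n^{-1/d})$\\
\hline
Bins sharing a load, with high probability & $<\omega n(\log n)^{-1/4}$ &
$<\omega n^{1-1/(2d)}$\\
\hline
\end{tabular}
\end{center}
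\end{table}

\section{Bins chosen during the allocation}

In Redlich's proof the two bins are fixed in advance, and the exceptional set
consists of the $\delta n$ smallest bins at time $m'$. One might want her bound
to hold conditionally on the pair avoiding this set. One might even want it for a
pair selected at time $m'$, such as two bins that are tied at that moment. Both
versions follow from Theorem~\ref{potential}. Here we borrow her division of the
allocation into two phases.

\begin{theorem}\label{adaptive}
Assume the hypotheses of Theorem~\ref{main}. Rank the bins from $1$ to $n$ by
increasing load at time $m'$, ordering ties in any way, and let $A\ne B$ have
ranks greater than $\lceil\delta n\rceil$. The ranking and the pair may be random
and may depend on the first $m'$ steps, but not on later ones. Then
\[
\Pr\bigl(|b_A(m)-b_B(m)|<j\bigr)\le j\sqrt{\frac{2}{\pi\mu}}\le1-P_j .
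\]
\end{theorem}

By symmetry, ordering ties at random and choosing $A,B$ uniformly among the
permitted bins gives the conditional version.

\begin{proof}
Since $Q_{m'}$ is typically small, $A$ and $B$ seldom compete with bins of
similar load, and their gap behaves like a random walk. To make this precise,
define a \emph{frozen} allocation. It agrees with GREEDY up to time $m'$ and uses
the same options afterwards, but gives each ball to the option that had the
highest rank at time $m'$. Condition on the first $m'$ steps, the ranking and the
pair.

We first study the frozen allocation. A bin of rank $r>\lceil\delta n\rceil$
receives each ball with probability $(r^d-(r-1)^d)/n^d$, which lies between
$d\delta^{d-1}/n$ and $d/n$. So $b_A-b_B$ takes $t$ independent, identically
distributed steps in $\{-1,0,1\}$. Each is nonzero with some probability $p$,
where $2d\delta^{d-1}/n\le p\le 2d/n\le1/2$. By \eqref{p1}, the quantity
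$v=tp(1-p)$ exceeds $4\mu$.

Now apply the standard Fourier bound. Two independent steps differ by exactly $1$
with probability $2p(1-p)$. Hence the characteristic function $\phi$ of a step
satisfies
\[
|\phi(\theta)|^2\le1-2p(1-p)(1-\cos\theta)\le e^{-4p(1-p)\theta^2/\pi^2}
\qquad(|\theta|\le\pi).
\]
So the final frozen value of $b_A-b_B$ equals any given integer with probability
at most
\begin{equation}\label{atom}
\frac1{2\pi}\int_{-\pi}^{\pi}|\phi(\theta)|^t\,d\theta
\le\sqrt{\frac{\pi}{8v}}\le\frac1{\sqrt{2\pi\mu}} .
\end{equation}

Next we compare the two allocations. Let $L=\log n$, and call two distinct bins
\emph{close} if their loads at time $m'$ differ by at most $3L$. Consider two bad
events in the last $t$ steps:
\begin{enumerate}
\item[(i)] some bin is drawn more than $3L$ times;
\item[(ii)] in some step, $A$ or $B$ is drawn together with a bin close to it.
\end{enumerate}
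If neither occurs, every comparison involving $A$ or $B$ is strict and has the
same outcome as at time $m'$. Then $A$ and $B$ receive the same balls in both
allocations.

The number $N$ of draws of a given bin is binomial with mean $dt/n<L/2$. So
$\E e^N\le e^{(e-1)L/2}\le n$ and $\Pr(N>3L)\le n^{-2}$. Thus (i) has probability
at most $1/n$. The bins close to a given bin have at most $6L+1\le7L$ different
loads, so by Cauchy--Schwarz they form a fraction at most $\sqrt{7LQ_{m'}}$ of
all bins. Thus (ii) has probability at most
\[
\frac{2td^2}{n}\sqrt{7LQ_{m'}}\le2L\sqrt{7LQ_{m'}} .
\]

Now remove the conditioning. As $m'>n^2$, Theorem~\ref{potential} and Jensen's
inequality show that a bad event occurs with probability at most
\[
\frac1n+2L\sqrt{7(1+\sqrt2)Ln^{-1/d}}\le9L^{3/2}e^{-L/(2d)} .
\]
By \eqref{p1} and \eqref{p2}, $L>d2^d\mu>4^{d+1}\log2>4d$. The function
$z^2e^{-z/(2d)}$ decreases for $z>4d$. Evaluating it at $z=4^{d+1}\log2$ and
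using $4^d\ge4d^2$, we get
\[
9L^2e^{-L/(2d)}\le2^{4d+7-2\cdot4^d/d}\le2^{7-4d}<1 .
\]
So a bad event has probability at most $L^{-1/2}$, which is less than
$1/\sqrt{2\pi\mu}$ because $L>8\mu$. Adding \eqref{atom} once for each of the
$2j-1$ possible differences gives a total of at most
$2j/\sqrt{2\pi\mu}=j\sqrt{2/(\pi\mu)}$.
\end{proof}

\section{Conclusion}

Ties under GREEDY are rare because the rate at which a bin gains balls increases
with its load. Summed over all bins, this fact gives the recurrence \eqref{rec},
and Redlich's theorem on equal and nearby loads follows by symmetry.

The term $(2/n)^{1/d}$ in Theorem~\ref{potential} does not decrease with $m$, and
we do not expect it to reflect the true probability of a tie between distinct
bins. It would be interesting to know whether, for $d=2$, that probability is
$O(n/m)$ for all $m\ge n$.

\end{document}
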